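\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\rit{\mathbb{R}}
\def\X{\mathrm X}
\def\fm{\check f}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\title{Fast proximal bundle algorithms without error accumulation\\
and the exact order of their oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $k$ serious steps, Ouorou's fast proximal bundle algorithm has an
optimality gap of at most $\mu R^2/(k+1)^2$ plus an accumulated error, and this
estimate does not count null steps. We give a variant which computes its own
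tolerances. For any fixed proximity parameter $\mu$, its estimate has no error
term and a leading constant arbitrarily close to one. If the subgradients are
H\"older continuous with exponent $\nu\in[0,1]$, the same run reaches every
small accuracy $\eps$ in $O(\eps^{-(2-\nu)/(1+\nu)})$ oracle calls, null steps
included. For $0<\nu<1$, the best previous bound for ordinary null steps with a
fixed parameter was $O(\eps^{-2/(1+\nu)})$. We then prove that the new exponent
is exact. No deterministic proximal bundle method which keeps its cuts, uses
parameters at least $\mu$ and makes $O(\eps^{-1/2})$ serious steps has a smaller
one, however it chooses its stability centers and its tests.
\end{abstract}

\section{Introduction}
This paper deals with the problem
\begin{equation}\label{pb}
\min_{x\in\rit^n} f(x),
\end{equation}
in which $f:\rit^n\to\rit$ is convex and is known through an oracle returning
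$f(z)$ and one subgradient $g(z)$ at any point $z$. The solution set $\X^*$ is
supposed to be nonempty, and $f^*$ is the optimal value. We fix a starting point
$x^0\notin\X^*$ and denote by $R$ any upper bound on $\dist(x^0,\X^*)$. For
$\mu>0$, the Moreau-Yosida regularization of $f$ is
\begin{equation}\label{MY}
F_\mu(x)=\min_{z\in\rit^n}\Big\{f(z)+\frac{\mu}{2}\|z-x\|^2\Big\}.
\end{equation}
The minimum is attained at the proximal point $p_\mu(x)$. The gradient
$\nabla F_\mu(x)=\mu(x-p_\mu(x))$ belongs to $\partial f(p_\mu(x))$ and is
$\mu$-Lipschitz in $x$ \cite[Chapter XV]{HUL93}.

A proximal bundle algorithm approximates $p_\mu(x)$ at a \emph{stability center}
$x$ by solving \eqref{MY} with a cutting-plane model in place of $f$. It calls
the oracle at the solution, called a \emph{trial point}. It then either adds the
new cut and solves again (a \emph{null step}), or accepts the trial point and
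changes the center (a \emph{serious step}). We call the work done at one center
a \emph{cycle}.

Ouorou \cite{Ouo20} proposed to move the center by the momentum rules of
Nesterov and of G\"uler \cite{Gul92}, and to accept a trial point $y^{k+1}$ when
the error of the model there is at most $\eps_k$. His main theorem
\cite[Section 3]{Ouo20} states that the second of his algorithms, FPBA2,
satisfies
\begin{equation}\label{ouorou}
f(y^k)-f^*\le\frac{\mu R^2}{(k+1)^2}
+\frac{1}{\lambda_{k-1}^2}\sum_{i=0}^{k-1}\lambda_i^2\eps_i,\qquad k\ge1,
\end{equation}
where $\lambda_0=1$ and $\lambda_k^2-\lambda_k=\lambda_{k-1}^2$. For FPBA1, the
first term is doubled. Two questions remain. The first is the error term, which
grows linearly for constant tolerances and stays at $\eps_0$ for the schedule
$\eps_k=\eps_0/\lambda_k$ suggested in \cite{Ouo20}. The second, left in
\cite{Ouo20} for later work, is the number of null steps. They have to be
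treated together, since smaller tolerances mean longer cycles.

To count oracle calls, we assume that for some $\nu\in[0,1]$ and $M>0$,
\begin{equation}\label{holder}
\|g-g'\|\le M\|z-z'\|^\nu\qquad
\text{for all } z,z'\in\rit^n,\ g\in\partial f(z),\ g'\in\partial f(z'),
\end{equation}
with $0^0=1$. Every Lipschitz convex function satisfies this with $\nu=0$. The
optimal number of calls to reach accuracy $\eps$ by an arbitrary first-order
method is then of order $\eps^{-2/(1+3\nu)}$ \cite{NeYu83,GuNe15}. It is
attained without knowledge of $\nu$ and $M$ by the methods of Nesterov
\cite{Nes15} and Lan \cite{Lan15}, and also without knowledge of $\eps$ and $R$
by the level method of Jiang, Tang and Zhang \cite{JTZ26}.

The known bounds are weaker for proximal bundle algorithms with an arbitrary
fixed $\mu$. With the classical descent test, the bound is $O(\eps^{-3})$ for
$\nu=0$ \cite{Kiw00,DiGr23}, and Liao and Zheng \cite{LiZh26} extended it to
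$O(\eps^{-(3-\nu)/(1+\nu)})$. Tests which use the target accuracy give
$O(\eps^{-2})$ for $\nu=0$ \cite{LiMo21} and $O(\eps^{-2/(1+\nu)})$ in general
\cite{LiZh26}. Momentum has been shown to give $O(\eps^{-1/2})$ in the smooth
case $\nu=1$ \cite{LMZ25,ZYYW26}. Liao and Zheng ask whether the exponent
$2/(1+3\nu)$ can be reached, and they expect that ordinary null steps do not
suffice. Lin and Zhang \cite{LinZ26} obtain universal acceleration under
quadratic growth, but they call the oracle at interpolated points rather than at
the solutions of the subproblems. We are not aware of a lower bound showing that
ordinary null steps are a real obstacle.

We answer both questions on \eqref{ouorou}. Our algorithm, FPBA3, uses ordinary
null steps. Its only inputs are $x^0$, $\mu$ and a number $\eta\in(0,1/2]$. For
every convex $f$ it satisfies
\[
f(y^k)-f^*\le\frac{1+\eta}{(1-\eta)^3}\,\frac{\mu R^2}{(k+1)^2},\qquad k\ge1
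\]
(Theorem~\ref{th-rate}). Put
\begin{equation}\label{kP}
\kappa=R\sqrt{\frac{\mu}{\eps}},\qquad
P=\Big(\frac{M^2R^2}{\mu^\nu\eps^{2-\nu}}\Big)^{\frac1{1+\nu}}
=\Big(\frac{MR^{1+\nu}}{\eps\kappa^\nu}\Big)^{\frac2{1+\nu}} .
\end{equation}
Under \eqref{holder}, FPBA3 reaches every accuracy $\eps\le\mu R^2$ within
$4\kappa$ cycles and $O(\kappa+P)$ oracle calls (Theorem~\ref{th-calls}). For
$\nu=0$ and $\nu=1$, the constant contains a logarithm which does not depend on
$\eps$. Conversely, a deterministic proximal bundle method which keeps its cuts,
uses parameters at least $\mu$ and performs $O(\kappa)$ cycles needs $\Omega(P)$
calls, for any choice of centers and tests (Corollary~\ref{cor-low}). The orders
for fixed $\mu$ compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Uses $\eps$ & Serious steps & Oracle calls\\
\hline
Descent test \cite{LiZh26} & no & $O(\eps^{-1})$ & $O(\eps^{-(3-\nu)/(1+\nu)})$\\
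Absolute test \cite{LiZh26} & yes & $O(\eps^{-1})$ & $O(\eps^{-2/(1+\nu)})$\\
FPBA2, $\eps_k=\eps/(2\lambda_k)$ \cite{Ouo20} & yes & $O(\eps^{-1/2})$ & not estimated\\
FPBA3 & no & $O(\eps^{-1/2})$ & $O(\eps^{-(2-\nu)/(1+\nu)})$\\
Lower bound & allowed & $O(\eps^{-1/2})$ & $\Omega(\eps^{-(2-\nu)/(1+\nu)})$\\
\hline
\end{tabular}
\end{center}

Several ingredients are borrowed. Relative error tests are known to give
$O(1/k^2)$ estimates with no error term \cite{MoSv13,BTB23}; what matters here
is that Theorem~\ref{th-rate} allows much larger errors than such tests do. A
regularization of increasing weight comes from dual averaging \cite{Nes09}. The
estimation of $R$ from the iterates follows \cite{IHC23,DeMi23} and, for
accelerated methods, \cite{RXD25}. The recursion for null steps is that of
\cite{LiZh26}. The lower bound starts from the smoothed resisting oracle of
\cite{NeYu83,GuNe15} and adds a mechanism which distinguishes null steps from
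changes of center.

The norm is Euclidean. The \emph{cut} at $z$ is
$\ell_z=f(z)+\langle g(z),\cdot-z\rangle$. A \emph{model} is a maximum of
finitely many affine minorants of $f$. A point $z$ is an
\emph{$\eps$-solution} if $f(z)-f^*\le\eps$. We write $C$ for absolute constants
and $C_\eta$ for constants depending only on $\eta$; their values may change
from line to line.

Section~\ref{sec-alg} derives the algorithm and Section~\ref{sec-conv}
establishes its rate. Null steps are counted in Section~\ref{sec-null}. The
lower bound is proved in Section~\ref{sec-low}, and Section~\ref{sec-con} lists
what remains open.

\section{A new algorithm}\label{sec-alg}
\subsection{Derivation}
Let $\theta_k=1/\lambda_k$, $y^0=x^0$ and $s^0=0$, and consider the recursion
\begin{align}
x^k&=(1-\theta_k)y^k+\theta_k\big(x^0-(1-\theta_k)T_ks^k\big),\label{center}\\
s^{k+1}&=(1-\theta_k)s^k+\theta_k\,\mu(x^k-y^{k+1}),\label{slope}
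\end{align}
where $y^{k+1}$ approximates $p_\mu(x^k)$. With the sequence $\{\lambda_k\}$ of
\eqref{ouorou} and $T_k=2\lambda_k^2/\mu$, this is a rewriting of FPBA2. In that
case $(1-\theta_k)T_k=T_{k-1}$, so that an error weighted by $T_k$ is never
reduced afterwards. From now on we take instead, for a fixed $\eta\in(0,1/2]$,
\begin{equation}\label{param}
\lambda_k=1+\frac{(1-\eta)k}{2},\qquad
T_k=\frac{2(1-\eta)\lambda_k^2}{\mu}.
\end{equation}
For $k\ge1$ we have
$\lambda_{k-1}^2-\lambda_k^2+\lambda_k\ge\eta\lambda_k\ge\eta\theta_k\lambda_{k-1}^2$,
that is,
\begin{equation}\label{contract}
(1-\theta_k)T_k\le(1-\eta\theta_k)T_{k-1}.
\end{equation}
Past errors are now discounted, which leaves room for a new error at each step.
We shall also use the bounds
\begin{equation}\label{elem}
\frac{k+1}{4}\le\lambda_k\le k+1,\qquad
\frac{\lambda_k^2}{\mu}\le T_k\le\frac{2\lambda_k^2}{\mu},\qquad
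T_{k+1}\le\frac94T_k,\qquad k\ge0.
\end{equation}

\subsection{Approximate proximal points}
The next procedure is the inner loop of \cite{Ouo20}, with a relative term added
to its test.
\begin{algorithm}\label{appo}
{\tt APPO at the center $x$ with tolerance $\xi\ge0$}
\begin{enumerate}
\item[0.] Call the oracle at $x$. Choose a model $\fm_1\ge\ell_x$ and set $j=1$.
\item[1.] Compute the minimizer $z^j$ of $\fm_j+\frac\mu2\|\cdot-x\|^2$. Call the
oracle at $z^j$ and set $e_j=f(z^j)-\fm_j(z^j)$.
\item[2.] Return $z^j$ if
\begin{equation}\label{test}
e_j\le\eta\mu\|z^j-x\|^2+\xi .
\end{equation}
\item[3.] Choose a model $\fm_{j+1}\ge\max\{a_j,\ell_{z^j}\}$, where
$a_j=\fm_j(z^j)+\mu\langle x-z^j,\cdot-z^j\rangle$. Replace $j$ by $j+1$ and go
to Step 1.
\end{enumerate}
\end{algorithm}
The optimality of $z^j$ gives $a_j\le\fm_j\le f$; the function $a_j$ is the
usual \emph{aggregate cut}. One may therefore keep all the cuts of all cycles,
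or only two cuts, or anything in between. The results of
Sections~\ref{sec-alg}--\ref{sec-null} hold for each of these choices.

Let $v_j$ be the minimal value in Step 1, and put $\phi_j=F_\mu(x)-v_j$,
$p=p_\mu(x)$ and $d=\|x-p\|$.
\begin{lemma}\label{lem-basic}
The iterates of APPO satisfy
\begin{gather}
\frac\mu2\|z^j-p\|^2\le\phi_j\le e_j,\qquad
\phi_j-\phi_{j+1}\ge\frac\mu2\|z^{j+1}-z^j\|^2,\label{basic1}\\
e_{j+1}\le\langle g(z^{j+1})-g(z^j),z^{j+1}-z^j\rangle.\label{basic2}
\end{gather}
The test \eqref{test} holds whenever $e_j\le\eta\mu d^2/4$. APPO terminates if
$\xi>0$ or $d>0$.
\end{lemma}
\begin{proof}
For every $z$ we have $a_j(z)+\frac\mu2\|z-x\|^2=v_j+\frac\mu2\|z-z^j\|^2$. Take
$z=p$ and use $a_j\le f$; then take $z=z^{j+1}$ and use $a_j\le\fm_{j+1}$. This
gives the first and last inequalities in \eqref{basic1}. The middle one follows
from $F_\mu(x)\le f(z^j)+\frac\mu2\|z^j-x\|^2=v_j+e_j$. Next,
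$e_{j+1}\le f(z^{j+1})-\ell_{z^j}(z^{j+1})$, and convexity yields \eqref{basic2}.

If $e_j\le\eta\mu d^2/4$, then $\|z^j-p\|\le d/2$ by \eqref{basic1}. Hence
$\|z^j-x\|\ge d/2$ and \eqref{test} holds. Finally, if APPO does not stop,
\eqref{basic1} shows that $\{z^j\}$ is bounded and that $z^{j+1}-z^j\to0$.
Subgradients are bounded on bounded sets, so $e_j\to0$ by \eqref{basic2}. This
is possible only if $\xi=d=0$.
\end{proof}

\subsection{The algorithm}
The tolerances are scaled by a number $r_k$, which will turn out to be at most
$R$.
\begin{algorithm}\label{fpba3}
{\tt Fast Proximal Bundle Algorithm with computed tolerances (FPBA3)}
\begin{enumerate}
\item[0.] Given $x^0$, $\mu>0$ and $\eta\in(0,1/2]$, set $y^0=x^0$, $s^0=0$,
$r_0=0$ and $k=0$.
\item[1.] Compute $x^k$ from \eqref{center} and \eqref{param}, and set
$\eps_k=\eta^2r_k^2/(2\lambda_kT_k)$.
\item[2.] Let $y^{k+1}$ be the output of APPO at $x^k$ with $\xi=\eps_k$.
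\item[3.] Compute $s^{k+1}$ from \eqref{slope} and set
$r_{k+1}=\max\{r_k,\ T_k\|s^{k+1}\|/3\}$.
\item[4.] Replace $k$ by $k+1$ and go to Step 1.
\end{enumerate}
\end{algorithm}
Write $d_k=\|x^k-p_\mu(x^k)\|$. Since $x^0\notin\X^*$, we have $0<d_0\le R$, so
the first cycle is finite. At its end, \eqref{basic1} and \eqref{test} give
$\|y^1-p_\mu(x^0)\|\le\|y^1-x^0\|$. Therefore
\begin{equation}\label{r1}
r_1\ge\frac13\|y^1-x^0\|\ge\frac{d_0}{6}.
\end{equation}
Thus $\eps_k>0$ for $k\ge1$, and all cycles are finite.

\section{Convergence analysis}\label{sec-conv}
This section does not use \eqref{holder}. The analysis rests on an affine
minorant of $f$ which certifies the quality of $y^{k+1}$.
\begin{lemma}\label{lem-cert}
For every $k\ge0$ there is an affine function $b_{k+1}\le f$ with gradient
$s^{k+1}$ such that
\[
V_{k+1}:=f(y^{k+1})-b_{k+1}(x^0)+\frac{T_k}{2}\|s^{k+1}\|^2
\le\frac{\eta r_k^2}{2T_k}.
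\]
\end{lemma}
\begin{proof}
Let $a$ be the aggregate cut at the last trial point of cycle $k$. Its gradient
is $g=\mu(x^k-y^{k+1})$. Set $b_{k+1}=(1-\theta_k)b_k+\theta_ka$; as
$\theta_0=1$, no $b_0$ is needed. By induction, $b_{k+1}$ is a minorant of $f$
with gradient $s^{k+1}$.

We have $a(x^k)=a(y^{k+1})+\|g\|^2/\mu$ and $(1-\eta)/\mu=T_k\theta_k^2/2$, so
the test \eqref{test} reads
\[
f(y^{k+1})\le a(x^k)-\frac{T_k\theta_k^2}{2}\|g\|^2+\eps_k .
\]
By \eqref{center} and $a\le f$,
\[
a(x^k)\le(1-\theta_k)f(y^k)+\theta_ka(x^0)
-T_k\theta_k(1-\theta_k)\langle g,s^k\rangle .
\]
We combine these inequalities and use \eqref{slope} to get
\[
f(y^{k+1})\le(1-\theta_k)f(y^k)+\theta_ka(x^0)
-\frac{T_k}{2}\Big(\|s^{k+1}\|^2-(1-\theta_k)^2\|s^k\|^2\Big)+\eps_k .
\]
For $k=0$ this says $V_1\le0$. For $k\ge1$, since $(1-\theta_k)T_k\le T_{k-1}$,
it implies $V_{k+1}\le(1-\theta_k)V_k+\eps_k$. The induction hypothesis,
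$r_{k-1}\le r_k$ and \eqref{contract} then give
\[
V_{k+1}\le(1-\eta\theta_k)\frac{\eta r_k^2}{2T_k}
+\eta\theta_k\frac{\eta r_k^2}{2T_k}=\frac{\eta r_k^2}{2T_k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th-rate}
For every $k\ge1$, the iterates of FPBA3 satisfy $r_k\le R$ and
\begin{equation}\label{rate}
f(y^k)-f^*\le\frac{1+\eta}{(1-\eta)^3}\,\frac{\mu R^2}{(k+1)^2}.
\end{equation}
Moreover, the tolerances are bounded from below:
\begin{equation}\label{tol-low}
\eps_k\ge\frac{\eta^2(k+1)\,(f(y^k)-f^*)^2}{512\,\mu R^2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k\ge0$ and $D=T_k\|s^{k+1}\|$. Evaluating $b_{k+1}\le f$ at the solution
nearest to $x^0$ gives $b_{k+1}(x^0)\le f^*+R\|s^{k+1}\|$. By
Lemma~\ref{lem-cert},
\begin{equation}\label{key}
0\le2T_k\big(f(y^{k+1})-f^*\big)\le2RD-D^2+\eta r_k^2 .
\end{equation}
If $r_k\le R$, it follows that $(D-R)^2\le(1+\eta)R^2$. Hence $D\le3R$ and
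$r_{k+1}\le R$, which proves the first claim by induction.

The right side of \eqref{key} is at most $(1+\eta)R^2$. Since
$2\lambda_k\ge(1-\eta)(k+2)$, we have $2T_k\ge(1-\eta)^3(k+2)^2/\mu$, and
\eqref{rate} follows.

The right side of \eqref{key} is also at most $7Rr_{k+1}$, because
$D\le3r_{k+1}$. Shifting the index and using \eqref{elem}, we obtain for $k\ge1$
\[
r_k\ge\frac{2T_{k-1}}{7R}\big(f(y^k)-f^*\big)
\ge\frac{T_k}{8R}\big(f(y^k)-f^*\big).
\]
Insert this in the definition of $\eps_k$ and use
$T_k/\lambda_k\ge(k+1)/(4\mu)$ to get \eqref{tol-low}.
\end{proof}

\begin{remark}
As $\eta\to0$, the right side of \eqref{rate} tends to G\"uler's bound for exact
proximal points. Inequality \eqref{tol-low} explains the role of $\eps_k$. When
$\mu\|y^{k+1}-x^k\|$ is of order $\eps/R$, the relative term in \eqref{test} is
of order $\eps^2/(\mu R^2)$. As long as $y^k$ is not an $\eps$-solution,
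$\eps_k$ is larger than this by a factor of order $k$ at least. This factor
determines the exponent in the next section.
\end{remark}

\section{The number of null steps}\label{sec-null}
We now assume \eqref{holder} and put $\rho=(1-\nu)/(1+\nu)$, so that
$1+\rho=2/(1+\nu)$.

\subsection{One cycle}
The recursion \eqref{recur} below is the one used in \cite{LiZh26}. We add a
bound on the initial gap which makes the count independent of the center.
\begin{lemma}\label{lem-null}
Consider a call to APPO. Let $t>0$ satisfy $t\ge\eta\mu d^2/4$, and put
$Q=M^{1+\rho}/(\mu t^\rho)$. If $e_1,\dots,e_J$ are all larger than $t$, then
\[
J\le C_\eta\Big(1+Q\min\big\{1/\rho,\ \ln(e+Q)\big\}\Big),
\]
where $1/0=+\infty$.
\end{lemma}
\begin{proof}
The value $v_1$ is at least the minimum of $\ell_x+\frac\mu2\|\cdot-x\|^2$. At
$p$, this quadratic exceeds its minimum by $\|g(x)-\mu(x-p)\|^2/(2\mu)$. As
$\mu(x-p)\in\partial f(p)$, assumption \eqref{holder} gives
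$\|g(x)-\mu(x-p)\|\le Md^\nu$ and $f(p)-\ell_x(p)\le Md^{1+\nu}$. With
$d^2\le4t/(\eta\mu)$, we get
\[
\phi_1\le Md^{1+\nu}+\frac{M^2d^{2\nu}}{2\mu}
\le\Big[(4Q/\eta)^{\frac{1+\nu}2}+(4Q/\eta)^{1+\nu}\Big]t
\le2(1+4Q/\eta)^2\,t .
\]
So $\phi_1\le2^It$ for some integer $1\le I\le C_\eta\ln(e+Q)$.

By \eqref{basic2} and \eqref{holder}, $e_{j+1}\le M\|z^{j+1}-z^j\|^{1+\nu}$.
Hence \eqref{basic1} gives
\begin{equation}\label{recur}
\phi_j-\phi_{j+1}\ge\frac\mu2\Big(\frac{e_{j+1}}{M}\Big)^{1+\rho}
\ge\frac{t}{2Q}\max\Big\{1,\frac{\phi_{j+1}}{t}\Big\}^{1+\rho},\qquad j<J .
\end{equation}
It follows that at most $1+2Q$ indices $j\le J$ have $\phi_j\in[0,t]$, and that
for $0\le i<I$, at most $1+2Q\,2^{-i\rho}$ of them have
$\phi_j\in(2^it,2^{i+1}t]$. Since $1-2^{-\rho}\ge\rho/2$,
\[
J\le1+I+2Q+2Q\min\{2/\rho,\ I\}.
\]
The conclusion follows from $1\le\ln(e+Q)\le1+Q$.
\end{proof}

\subsection{The whole run}
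\begin{theorem}\label{th-calls}
Assume \eqref{holder}. Let $0<\eps\le\mu R^2$, and let $\kappa$ and $P$ be given
by \eqref{kP}. Then FPBA3 calls the oracle at an $\eps$-solution within at most
$4\kappa$ cycles and at most
\[
C_\eta\,(\kappa+\Lambda P)
\]
oracle calls, where
\[
\Lambda=\begin{cases}
\ln(eR/d_0)&\text{if }\nu=0,\\
1/(\nu(1-\nu))&\text{if }0<\nu<1,\\
\ln(e+M/\mu)&\text{if }\nu=1.
\end{cases}
\]
\end{theorem}
\begin{proof}
By \eqref{rate}, the oracle is eventually called at an $\eps$-solution. Let this
first happen in cycle $K-1$. If $K\ge2$, then \eqref{rate} at $y^{K-1}$ gives
$\eps<12\mu R^2/K^2$. As $\kappa\ge1$, we have $K\le4\kappa$ in all cases.

For $0\le k<K$, define
\[
t_k=\max\Big\{\eps_k,\ \frac{\eta\mu d_k^2}{4},\
\frac{\eta^2(k+1)\eps^2}{512\,\mu R^2}\Big\},\qquad
Q_k=\frac{M^{1+\rho}}{\mu t_k^\rho}.
\]
We claim that a trial point $z^j$ of cycle $k$ with $e_j\le t_k$ either passes
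the test or is an $\eps$-solution. If the maximum is given by one of the first
two terms, this follows from \eqref{test} and Lemma~\ref{lem-basic}. For
$k\ge1$, the third term is at most the first by \eqref{tol-low}. There remains
the case where $k=0$ and $e_j\le\eta^2\eps^2/(512\mu R^2)\le\eps/2$. Evaluating
$a_j\le f$ at the solution $x^*$ nearest to $x^0$ gives
\[
f(z^j)-f^*\le e_j+\mu\langle x^0-z^j,z^j-x^*\rangle
\le\frac\eps2+\mu R\|z^j-x^0\|.
\]
If $z^j$ is not an $\eps$-solution, then
$\eta\mu\|z^j-x^0\|^2\ge\eta\eps^2/(4\mu R^2)\ge e_j$. This proves the claim.

By Lemma~\ref{lem-null}, the number of calls up to the first $\eps$-solution is
therefore at most
\begin{equation}\label{total}
C_\eta\sum_{k=0}^{K-1}\Big(1+Q_k\min\{1/\rho,\ \ln(e+Q_k)\}\Big).
\end{equation}
The third term in $t_k$ gives
\begin{equation}\label{Qk}
Q_k\le C_\eta\frac{M^{1+\rho}}{\mu}\Big(\frac{\mu R^2}{(k+1)\eps^2}\Big)^\rho
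=C_\eta\frac{P\kappa^{\rho-1}}{(k+1)^\rho}.
\end{equation}
If $\nu>0$, then
$\sum_{i=1}^Ki^{-\rho}\le K^{1-\rho}/(1-\rho)\le4\kappa^{1-\rho}/\nu$, so
$\sum_kQ_k\le C_\eta P/\nu$. For $0<\nu<1$ we conclude with
$1/\rho\le2/(1-\nu)$, and for $\nu=1$ with $Q_k=M/\mu$.

Let finally $\nu=0$, so that $\rho=1$ and $P=M^2R^2/\eps^2$. By \eqref{r1} and
\eqref{elem}, we have $t_k\ge\eta^2\mu d_0^2/(144(k+1)^3)$ for $k\ge1$, and this
also holds for $k=0$. With $k_0=\kappa\sqrt{d_0/R}$, it follows that
$Q_k\le C_\eta P(k+1)^3/k_0^4$. Together with \eqref{Qk},
\[
\sum_{k=0}^{K-1}Q_k\le C_\eta P\Big(\sum_{1\le i\le k_0}\frac{i^3}{k_0^4}
+\sum_{k_0<i\le4\kappa}\frac1i\Big)
\le C_\eta P\Big(2+\ln\frac{4\kappa}{k_0}\Big)
\le C_\eta P\ln\frac{eR}{d_0}.
\]
Substitution in \eqref{total} ends the proof.
\end{proof}

\begin{remark}\label{rem-tuned}
Let $0<\nu<1$ and $\eps\le MR^{1+\nu}$. If $\mu$ is tuned so that
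$\kappa=(MR^{1+\nu}/\eps)^{2/(1+3\nu)}$, then $P=\kappa$, and
Theorem~\ref{th-calls} gives the optimal first-order complexity. This choice
requires $\nu$, $M$, $R$ and $\eps$, and it makes $\mu$ tend to infinity as
$\eps\to0$.
\end{remark}

\section{A matching lower bound}\label{sec-low}
Lemma~\ref{lem-null} uses only two cuts at each step. One could hope that the
complete bundle, or a better choice of centers, reduces the term $P$. We show
that this is not so.

\begin{definition}\label{def-method}
A \emph{full-memory method with parameter $\mu$} is a deterministic procedure
which works in cycles. At the start of a cycle it chooses a center $x\in\rit^n$
and a number $\mu'\ge\mu$, and calls the oracle at $x$. Every other call of the
cycle is made at the minimizer of $\fm+\frac{\mu'}{2}\|\cdot-x\|^2$, where $\fm$
is the maximum of all the cuts obtained since the start of the run. The centers,
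the numbers $\mu'$, the decisions to end a cycle and the final output $\hat x$
may depend in any way on the previous answers and on $\nu,M,R,\eps$.
\end{definition}
When no cut is discarded, this class contains FPBA1 and FPBA2 with any
tolerances or with the descent test, and it contains FPBA3.

We shall use one property of these methods. Let $z$ and $z'$ be trial points of
the same cycle, with $z$ the earlier one. Let $v,v'$ be the minimal values of
their subproblems, and let $e$ be the model error at $z$. If the answers given
before $z'$ come from one convex function, then
\begin{equation}\label{twopoints}
\frac\mu2\|z'-z\|^2\le v'-v\le e .
\end{equation}
The first inequality holds because the model increases and the subproblem is
$\mu'$-strongly convex. The second is obtained by evaluating the later
subproblem at $z$.

\subsection{A resisting oracle}
The usual construction \cite{NeYu83,GuNe15} smooths a maximum of affine pieces
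with orthogonal gradients. Each new piece is placed lower than the last one by a
margin $\delta$, so that smoothing does not reveal it too early, and $N$ calls
cost $N\delta$. A null step, however, moves far along the direction it has just
discovered. If the next piece is tilted against this direction, it becomes
dominant at the new trial point without being placed lower. The margin then has
to be paid only a limited number of times per cycle.

Fix $\mu,R,\eps>0$, integers $1\le K\le N$ and $n\ge2N+2$. Consider a
full-memory method which performs at most $K$ cycles and $N$ calls, and assume
without loss of generality that $x^0=0$. We treat $\hat x$ as the center of one
more cycle, made of a single call. Set
\begin{gather*}
A=\max\Big\{1,\frac{\eps K^2}{\mu R^2}\Big\},\qquad
G=\frac{6\eps\sqrt N}{R},\qquad \sigma=\frac{6\eps\sqrt K}{R},\qquad
\Delta=\frac{\eps}{2K},\qquad B=72A\Delta,\\
E=\frac{\Delta^2}{8B},\qquad S=2+\frac{128B^2}{E^2},\qquad
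\delta=\frac{\Delta}{6(S+1)},\qquad L=\frac{4G^2}{\delta}.
\end{gather*}
Since $E\le\Delta\le B$ and $B/E=8\cdot72^2A^2$, these numbers satisfy
\begin{equation}\label{constants}
\sigma\le G,\qquad \frac{\sigma^2}{\mu}\le B,\qquad E\ge3\delta,\qquad
3(S+1)\delta+\sqrt{2BE}=\Delta,\qquad L\le\frac{C\eps NKA^4}{R^2}.
\end{equation}

A \emph{piece} is an affine function whose gradient has norm at most $\sqrt2G$.
If $h$ is a maximum of finitely many pieces, $\tilde h$ denotes its
Moreau-Yosida regularization with parameter $L$. Thus $\nabla\tilde h$ is
$L$-Lipschitz, and its values are convex combinations of the gradients of the
pieces. The following locality property is standard.
\begin{lemma}\label{lem-local}
Let $h$ and $h'$ be finite maxima of pieces. Then $h-\delta/4\le\tilde h\le h$.
If $h'(z)\le h(z)-\delta$, the regularizations of $h$ and of $\max\{h,h'\}$ have
the same value and the same gradient at $z$.
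\end{lemma}
\begin{proof}
As $h$ is $\sqrt2G$-Lipschitz, $0\le h-\tilde h\le G^2/L=\delta/4$. The proximal
point $w$ of $z$ for $h$ satisfies $\|w-z\|\le\sqrt2G/L$. Each of $h$ and $h'$
therefore varies by at most $2G^2/L=\delta/2$ between $z$ and $w$, and so
$h'(w)\le h(w)$. Hence $w$ is also the proximal point of $z$ for $\max\{h,h'\}$,
with the same minimal value.
\end{proof}

The oracle maintains a family of pieces, initially empty, their maximum $h$, and
a \emph{floor} $\tau$, initially $0$. At a call it may introduce one new
\emph{direction} $u$. This is a unit vector orthogonal to all earlier directions
and to all points queried so far, including the current one. It exists because
$n\ge2N+2$. The new piece is then one of
\[
\tau+\sigma\langle u,\cdot\rangle\ \ (\emph{flat}),\qquad
\tau+G\langle u,\cdot\rangle\ \ (\emph{upright}),\qquad
\tau+G\langle u-\tfrac12u^-,\cdot\rangle\ \ (\emph{tilted}),
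\]
where $u^-$ is the direction introduced at the immediately preceding call.
Upright and tilted pieces are called \emph{steep}.

Let $z$ be the point queried. If it is a trial point, let $m=\fm(z)$ be the
model value before the call. The oracle applies the first rule which fits.
\begin{enumerate}
\item[(a)] If $z$ is the center of a new cycle, add a flat piece, then lower
$\tau$ by $\delta$.
\item[(b)] If rule (c) has already been used in this cycle, change nothing.
\item[(c)] If $\max\{h(z),\tau\}\le m+E$, add a flat piece, then lower $\tau$ by
$\delta+\sqrt{2BE}$.
\item[(d)] If $h(z)>\tau-\delta$, lower $\tau$ by $2\delta$.
\item[(e)] If the preceding call did not add a steep piece, add an upright
piece, then lower $\tau$ by $\delta$.
\item[(f)] Otherwise, add a tilted piece and leave $\tau$ unchanged.
\end{enumerate}
It then returns $\tilde h(z)$ and $\nabla\tilde h(z)$ for the updated function
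$h$.

\begin{lemma}\label{lem-inv}
After every call, the following statements hold.
\begin{enumerate}
\item[\rm(i)] $h(z)\ge\tau+\delta$ at the point $z$ just queried.
\item[\rm(ii)] All answers given so far are values and gradients of the current
function $\tilde h$.
\item[\rm(iii)] Every steep piece $a$ satisfies $a\le\fm+\delta/4$ on $\rit^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue by induction on the calls. By the choice of the directions, a new piece
is equal, at every point queried at an earlier call, to the floor at the time of
its creation. This includes tilted pieces, since $u^-$ was chosen at the
preceding call. The floor never increases. Hence (ii) follows from
Lemma~\ref{lem-local} and from (i) for the earlier calls.

Statement (i) is immediate for rules (a), (c), (d) and (e). For rule (b), let
$\bar z$ be the point of the cycle where (c) was used, and let $\bar\tau$ be the
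floor just before that call. The model error at $\bar z$ was at most $E$, so
\eqref{twopoints} gives $\|z-\bar z\|\le\sqrt{2E/\mu}$. The flat piece added at
$\bar z$ shows that
\[
h(z)\ge\bar\tau-\sigma\sqrt{2E/\mu}\ge\bar\tau-\sqrt{2BE}=\tau+\delta .
\]

Under rules (e) and (f), the conditions in (c) and (d) have failed. Before the
update we thus have $h(z)\le\tau-\delta$ and $m<\tau-E$. In case (f), let
$u_1,\dots,u_i=u^-$ be the directions of the last upright piece and of the
tilted pieces which follow it. By (iii), each of these pieces is at most
$m+\delta/4\le\tau-2\delta$ at $z$. Their constant terms are at least $\tau$.
Therefore
\[
G\langle u_1,z\rangle\le-2\delta,\qquad
G\langle u_l,z\rangle\le-2\delta+\tfrac12G\langle u_{l-1},z\rangle
\quad(2\le l\le i).
\]
It follows that $G\langle u^-,z\rangle\le-2\delta$. The new tilted piece is then
at least $\tau+\delta$ at $z$, which proves (i).

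In both cases (e) and (f), the new piece $a$ exceeds all other pieces at $z$ by
at least $\delta$. By Lemma~\ref{lem-local}, the cut returned at $z$ is the
affine function $\tilde a\ge a-\delta/4$. The method keeps this cut, so (iii)
holds.
\end{proof}

\begin{lemma}\label{lem-floor}
The floor decreases by at most $\Delta$ during a cycle, whatever its length.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_J$ be the trial points of the cycle at which rule (d) is used.
Denote by $m_i$, $e_i$ and $v_i$ the corresponding model values, model errors
and minimal values of the subproblem. We first show that $J\le S$, and may
assume $J\ge2$.

No flat piece is added between the calls at $z_1$ and $z_J$. Let $q$ be the
maximum of the flat pieces present during this period, and let $\Pi$ be the
orthogonal projection onto the span of their directions. At $z_i$, the condition
in (c) fails and the one in (d) holds, so $h(z_i)>m_i+E-\delta$. By
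Lemma~\ref{lem-inv}(iii), the steep pieces are at most
$m_i+\delta/4\le h(z_i)-\delta$ at $z_i$. By Lemma~\ref{lem-local}, the answer at
$z_i$ is therefore that of $\tilde q$, and
\[
e_i=\tilde q(z_i)-m_i\ge E-\tfrac54\delta\ge E/2 .
\]
The gradients of $\tilde q$ lie in the range of $\Pi$ and have norm at most
$\sigma$. Since the cut at $z_i$ stays in the model,
\begin{equation}\label{flaterr}
e_{i+1}\le\langle\nabla\tilde q(z_{i+1})-\nabla\tilde q(z_i),z_{i+1}-z_i\rangle
\le2\sigma\|\Pi(z_{i+1}-z_i)\| .
\end{equation}
Thus $\|z_{i+1}-z_i\|\ge E/(4\sigma)$, and \eqref{twopoints} gives
$v_{i+1}-v_i\ge E^2/(32B)$.

On the other hand, each $z_i$ has the form $x-g/\mu'$, where $x$ is the center
and $g$ is a convex combination of gradients of pieces already present. The
projection $\Pi$ annihilates the gradients of steep pieces, so
$\|\Pi g\|\le\sigma$. Now \eqref{flaterr} gives $e_2\le4\sigma^2/\mu\le4B$. By
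\eqref{twopoints} again,
\[
(J-2)\frac{E^2}{32B}\le v_J-v_2\le e_2\le4B,
\]
that is, $J\le S$.

Rule (a) is used once in the cycle and rule (c) at most once. Rule (e) can only
follow a call of type (a) or (d), so it is used at most $S+1$ times. By
\eqref{constants}, the total decrease of the floor is at most
\[
\delta+(\delta+\sqrt{2BE})+2S\delta+(S+1)\delta=\Delta .\qedhere
\]
\end{proof}

\subsection{The complexity bound}
\begin{theorem}\label{th-low}
Let $\mu,R,\eps>0$, $1\le K\le N$, $n\ge2N+2$ and
$A=\max\{1,\eps K^2/(\mu R^2)\}$. Consider any full-memory method with parameter
$\mu$ which performs at most $K$ cycles and $N$ oracle calls. There is a
differentiable convex function $f$ on $\rit^n$ with $\dist(x^0,\X^*)\le R$ for
which the output satisfies $f(\hat x)-f^*>\eps$, and for which \eqref{holder}
holds for every $\nu\in[0,1]$ with
\[
M=\frac{C\,\eps\,N^{(1+\nu)/2}\,(A^4K)^\nu}{R^{1+\nu}} .
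\]
\end{theorem}
\begin{proof}
Run the method against the oracle above. There are at most $K+1\le2K$ cycles, so
the final floor is at least $-\eps$ by Lemma~\ref{lem-floor}. Add the constant
piece $-2\eps$ to the family, and let $f=\tilde h$ for the resulting maximum
$h$. This piece lies below every floor. By Lemmas~\ref{lem-local}
and~\ref{lem-inv}, all the answers are those of $f$, so the method has the same
run on $f$.

Define
\[
x^*=-\frac{4\eps}{G}\sum_{\text{steep}}u-\frac{2\eps}{\sigma}\sum_{\text{flat}}u,
\]
where the sums are over the directions introduced with steep and with flat
pieces. All constant terms are nonpositive. The linear part of a piece at $x^*$
is $-4\eps$ if it is upright, and $-2\eps$ if it is tilted or flat. Hence
$h(x^*)=-2\eps=\min h$. It follows that $x^*$ minimizes $f$ and that
$f^*=-2\eps$. There are at most $N$ steep pieces and at most $2K+1\le3K$ flat
ones, so
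\[
\|x^*\|^2\le\frac{16\eps^2N}{G^2}+\frac{12\eps^2K}{\sigma^2}=\frac{28}{36}R^2 .
\]
By Lemmas~\ref{lem-local} and~\ref{lem-inv}(i),
$f(\hat x)\ge\tau+\frac34\delta>-\eps=f^*+\eps$. Finally,
\[
\|\nabla f(z)-\nabla f(z')\|\le\min\{3G,\ L\|z-z'\|\}
\le(3G)^{1-\nu}L^\nu\|z-z'\|^\nu ,
\]
and \eqref{constants} gives the stated value of $M$.
\end{proof}

\begin{corollary}\label{cor-low}
There is an absolute constant $c>0$ with the following property. Let
$\nu\in[0,1]$, $M,R,\mu>0$, $0<\eps\le\mu R^2$ and $\alpha\ge1$. Suppose that a
full-memory method with parameter $\mu$ returns an $\eps$-solution within
$\alpha\kappa$ cycles and $N\ge1$ oracle calls, for every convex function on
$\rit^n$ which satisfies \eqref{holder} and $\dist(x^0,\X^*)\le R$, where
$n\ge2N+2$. Then
\[
N\ge c\,\alpha^{-9}P
=c\,\alpha^{-9}\Big(\frac{M^2R^2}{\mu^\nu\eps^{2-\nu}}\Big)^{\frac1{1+\nu}} .
\]
\end{corollary}
\begin{proof}
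Apply Theorem~\ref{th-low} with $K=\min\{\lfloor\alpha\kappa\rfloor,N\}$, so
that $A\le\alpha^2$. The function it provides cannot belong to the given class.
Hence $M<C\eps N^{(1+\nu)/2}(\alpha^9\kappa)^\nu/R^{1+\nu}$. Solve for $N$, and
use \eqref{kP} and $2\nu/(1+\nu)\le1$.
\end{proof}

\begin{remark}
We have $P\ge\kappa$ for all small $\eps$ if $\nu<1$, and for all $\eps$ if
$\nu=1$ and $M\ge\mu$. In this range, Theorem~\ref{th-calls} and
Corollary~\ref{cor-low} match in $\eps$, $\mu$, $M$ and $R$ when $0<\nu<1$. For
$\nu\in\{0,1\}$ they match up to the logarithm $\Lambda$.
\end{remark}

\begin{remark}
For $0<\nu<1$,
\[
\frac{2-\nu}{1+\nu}-\frac{2}{1+3\nu}=\frac{3\nu(1-\nu)}{(1+\nu)(1+3\nu)}>0 .
\]
For fixed $\mu$, no full-memory method can therefore have both G\"uler's rate in
serious steps and the optimal first-order rate in oracle calls. For instance, if
$\nu=1/2$, the former requires order $\eps^{-1}$ calls, whereas the latter is
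$\eps^{-4/5}$. This confirms the expectation of Liao and Zheng \cite{LiZh26} for
full-memory methods with $O(\eps^{-1/2})$ serious steps. Some restriction on the
number of serious steps is necessary, by Remark~\ref{rem-tuned}.
\end{remark}

\section{Conclusion}\label{sec-con}
A slight damping of G\"uler's momentum lets a proximal bundle algorithm compute
its own tolerances. The accumulated error in \eqref{ouorou} is then replaced by
a factor arbitrarily close to one, and the total number of oracle calls is
$O(\eps^{-(2-\nu)/(1+\nu)})$ for every fixed $\mu$. This exponent is optimal
among full-memory methods which keep the $O(1/k^2)$ rate.

We have not determined whether the logarithms at $\nu=0$ and $\nu=1$ are
necessary. The lower bound does not cover randomized methods or methods which
discard cuts. It also weakens when $K$ is much larger than $\kappa$, because of
the factor $A$ in Theorem~\ref{th-low}. Removing this factor would extend it to
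arbitrarily small proximity parameters. The absolute constants have not been
optimized, and FPBA3 has not been tested numerically.

\end{document}
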